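# Kernel Memory Networks Attain the Optimal Capacity for Continuous Patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many Gaussian patterns a network of $N$ neurons can store if each of them must be recovered, with probability at least $p$, from white noise of variance $\sigma^2$. For $p=1/2$ and $\sigma^2<1/2$, Iatropoulos, Brea and Gerstner gave a kernel memory network with a capacity bound of order $N^{1/4}\exp[N(1-2\sigma^2)^2/8]$. We determine the optimal capacity up to a factor $1+o(1)$, for every $\sigma>0$ and $p\in(0,1)$. At $p=1/2$, it is an explicit constant times $\sqrt N\,q^{-N}e^{-(1-q)N/2}$, where $q\in(0,1)$ solves $q^2=\sigma^2(1-q)$. No memory model of any kind exceeds this number, and minimum-norm interpolation with a positive definite kernel attains it. Recall of the nearest pattern, or of the pattern with the largest overlap, falls short by an exponential factor.

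## 1 Introduction

Several attractor networks are known to store a number of patterns that is exponential in the number of neurons [1–4]. One of them belongs to the kernel memory networks of Iatropoulos, Brea and Gerstner [3], in which each neuron interpolates its target activity with weights of minimum norm. The capacity bound for this network comes from placing disjoint balls around the patterns. Its exponent never exceeds $1/8$, and it vanishes when the noise variance reaches half the pattern variance.

It is natural to ask whether these limits come from the analysis, from the kernel, or from the task itself. In this work, we settle the question by computing the capacity of the task and constructing a kernel that reaches it.

### 1.1 Our contribution

- We find the exact asymptotics of the disjoint-ball capacity estimated in [3].
- We derive an explicit number $M^*$ such that no memory model can recall each of $(1+\varepsilon)M^*$ Gaussian patterns with the required probability.
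- We construct a kernel memory network that recalls each of $(1-\varepsilon)M^*$ patterns, at the prescribed noise level and at all lower ones. Its kernel is positive definite and does not depend on the patterns.
- We show that ranking patterns by distance or by overlap gives a strictly smaller exponent.

### 1.2 Related work

The closest work is [3], whose Property 7 we improve. Lucibello and Mézard [4] study the softmax network of [2] and observe that fluctuations of the pattern norm distinguish recall of a typical pattern from recall of all patterns. For Gaussian patterns and noiseless queries, their typical-pattern exponent saturates at $1/2$, and their all-pattern lower bound at $(\log 2)/4$. Later studies treat designed spherical codes [5], compactly supported kernels [6, 7], thermal noise [8] and phase kernels [9]. In particular, [7] obtains all-pattern capacities from the absence of collisions, as we do in Sec. 3.1; see also [10] on minimum angles. These works concern particular network families, whereas our upper bound covers every recall procedure.

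Recall from white noise is a decoding problem for the Gaussian channel. Shannon's exponent $\frac12\log(1+\sigma^{-2})$ [11] and its refinements [12, 13] allow one to average over codewords, discard some of them, or design them. A memory that must recall every given pattern has none of these options, and its exponent turns out to be smaller. We borrow the change of measure and the expansion of the information density from this literature. Constant terms are studied in [14, 15], and Euler's constant appears in the analysis of random coding in [15]. Our upper bound uses Wald's method of least favorable priors [16]. Sums of narrow and wide kernels were used for a different purpose in [17]. To our knowledge, neither the threshold $M^*$ nor its attainment by a kernel memory network has been established before.

## 2 Background

Let $\xi^1,\xi^2,\ldots\sim\mathcal N(0,I_N)$ be independent, and let $\mathbf X=(\xi^1,\ldots,\xi^M)$. The kernel memory network with kernel $K$ has the update rule

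$$\mathbf s^{(t+1)}=\mathbf X\,\mathbf K^{\dagger}K(\mathbf X,\mathbf s^{(t)}),\qquad \mathbf K=K(\mathbf X,\mathbf X).\tag{1}$$

If $K$ is strictly positive definite, then $\mathbf K^\dagger=\mathbf K^{-1}$, and Eq. 1 is the minimum-norm map that fixes every pattern.

By a *memory model* we mean any measurable procedure that maps a query to an output. It may be randomized and may depend on $\mathbf X$ in any way. The output of Eq. 1 is the limit of its iterates, when this exists. A model **$(\sigma,p)$-stores** $\mathbf X$ if, for every $\mu$, the query $\xi^\mu+\sigma g$ with $g\sim\mathcal N(0,I_N)$ produces the output $\xi^\mu$ with probability at least $p$. The patterns are held fixed in this probability.

The network of [3] uses the kernel $\exp[-(|x-y|/r)^\beta]$ with $r=\sigma\sqrt N$ and $\beta\to\infty$, where $|\cdot|$ is the Euclidean norm. It $(\sigma,\frac12)$-stores the patterns whenever their distances exceed $2r$. Let $M_{\rm sep}$ be the largest $M$ for which this separation holds. Treating the squared distances as independent normal variables, [3, Property 7] obtains, for $\sigma^2<1/2$ and large $N$,

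$$\mathbb E M_{\rm sep}\ \ge\ \sqrt{2\sqrt{\pi N}(1-2\sigma^2)}\,\exp\left[\frac{N(1-2\sigma^2)^2}{8}\right].\tag{2}$$

Throughout, $\sigma$ and $p$ are fixed and $N\to\infty$. We write $I(t)=\frac12(t-1-\log t)$.

## 3 Kernel memory networks with optimal capacity

### 3.1 The limit of disjoint spherical basins

We first determine how much can be gained by analyzing the same criterion exactly.

**Property 1 (Capacity with disjoint balls).** *For $0<\sigma^2<1/2$,*

$$\mathbb E M_{\rm sep}=(1+o(1))\sqrt{\tfrac{\pi}{2}\sqrt{\pi N}(1-2\sigma^2)}\,\exp\left[\tfrac N2 I(2\sigma^2)\right].$$

*Remark.* The proof is in Appendix A. Since $I(t)>(1-t)^2/4$ for $0<t<1$, this confirms Eq. 2 and improves it by an exponential factor. The barrier at $\sigma^2=1/2$ remains. To pass it, a basin must capture most of the noise without containing the whole ball of radius $\sigma\sqrt N$.

### 3.2 The optimal capacity

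Let $q\in(0,1)$ solve $q^2=\sigma^2(1-q)$, let $\Phi$ be the standard normal distribution function, and put

$$\rho=1-q,\qquad \alpha=-\log q-\frac\rho2,\qquad \nu=\sqrt{\frac{N(1-q^2)}2},\qquad \lambda=\Phi^{-1}(1-p).$$

The prefactor involves the positive constants $c,\theta,\kappa$ given by

$$c^2=\frac{q^2\rho}{1+q},\qquad \theta^2=\frac{2q}{1+q},\qquad \kappa=\frac{\rho(1+2q)}{3(1+q)},$$

which satisfy $\rho^2+c^2+\theta^2=1$. It also involves the positive solution $(u,v)$ of

$$u=\rho^2v+\theta^2,\qquad uv=\frac{\theta^2}{1-\rho^2}.$$

With $\gamma$ denoting Euler's constant, define

$$M^*=\sqrt{2\pi}\;\nu\,\exp\left[N\alpha+\lambda\nu+\Gamma\right],\tag{3}$$

$$\Gamma=\kappa(1-\lambda^2)+\lambda^2\Big(\frac12-\frac{c^2}{2-q}\Big)+\frac{\theta^2(1-u)}{2u}+\frac12\log\frac uv-\gamma .$$

Our main result consists of the next two statements. Both hold for all $\sigma>0$ and $p,\varepsilon\in(0,1)$.

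**Property 2.1 (A kernel memory network with capacity $M^*$).** *There are strictly positive definite kernels, depending only on $N,\sigma,p,\varepsilon$, and a constant $r_0=r_0(\sigma)>0$ with the following property. With probability tending to one, for every $M\le(1-\varepsilon)M^*$, the network in Eq. 1*

1. *has each pattern as an attracting fixed point, whose basin contains the ball of radius $r_0\sqrt N$ around it;*
2. *$(\sigma',p)$-stores the patterns for every $\sigma'\in[0,\sigma]$.*

**Property 2.2 (No memory model exceeds $M^*$).** *With probability tending to one, there is no $M\ge(1+\varepsilon)M^*$ for which some memory model $(\sigma,p)$-stores $\xi^1,\ldots,\xi^M$.*

*Remark.* The proofs are in Appendices B–D. The table compares the exponents of the three capacities.

| $\sigma^2$ | Eq. 2 | Property 1 | Optimal exponent $\alpha$ |
|---|---|---|---|
| 0.05 | 0.101 | 0.351 | 1.209 |
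| 0.25 | 0.031 | 0.048 | 0.636 |
| 0.5 | – | – | 0.443 |
| 1 | – | – | 0.290 |

For example, at $\sigma^2=p=1/2$, where Eq. 2 gives nothing, $M^*\approx1.07\sqrt N\,(2e^{-1/4})^N$.

**Origin of the exponent.** Differentiation shows that

$$\alpha=\min_{t>0}\left[I(t)+\tfrac12\log(1+t/\sigma^2)\right],\tag{4}$$

with the unique minimum at $t=q$. Roughly $Me^{-NI(t)}$ patterns have squared norm near $tN$, and they must fit within the Shannon capacity at power $t$. The bottleneck is therefore an exponentially small fraction of unusually short patterns. Since $q\ne1$, the exponent is strictly below Shannon's.

### 3.3 A kernel that attains the optimum

We measure the norm of a vector relative to the bottleneck by

$$a(x)=\frac{|x|^2-qN}{q\sqrt{2N}}.$$

With $a_0=-c\lambda/(2-q)$ and a small $\eta>0$, let

$$h_*(a)=\frac{a^2}2-\frac{(a-a_0)^2}{2v}-\frac12\log v,\qquad h=\log(\eta+e^{h_*}).\tag{5}$$

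We have $v<1$, because $\rho^2+\theta^2=1-c^2>\theta^2/(1-\rho^2)$. Hence $h_*$ is bounded above and $h$ is bounded.

Let $\chi$ be the ramp $t\mapsto(t-N^{2/3}-1)_+$ convolved with a smooth probability density supported in $[-1,1]$. Define

$$\omega(x)=q|x|^2+2\sigma^2\big[\sup h-h(a(x))\big],$$

$$D(x,y)=1+|x-y|^2+\omega(x)+\omega(y)+\chi\big(2x\cdot(y-x)\big)+\chi\big(2y\cdot(x-y)\big).$$

The term $\omega$ favors short patterns. The terms with $\chi$ prevent a short pattern from capturing the basin of a close neighbor. Writing $\hat x=x/|x|$ and $\hat 0=0$, our kernel is

$$K_\beta(x,y)=e^{-\beta D(x,y)}+e^{-\beta^2|\hat x-\hat y|^2}+\beta^{-4}e^{-\beta^2|x-y|},\tag{6}$$

with a large but finite $\beta=\beta_N$.

The first term sends a query $y$ to a small vector pointing toward the pattern that minimizes $D(\xi^\mu,y)$. The second term restores its amplitude at the next step. The third makes the sum positive definite. In contrast, the kernel of [3] is not positive definite for $\beta>2$ [18].

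### 3.4 Recall by distance or overlap is suboptimal

The bias toward short patterns cannot be dropped.

**Property 3 (Failure of the usual similarity measures).** *For every $\sigma>0$ there is $\alpha'<\alpha$ such that the following holds with probability tending to one when $M\ge e^{\alpha'N}$. There is a pattern $\xi^\mu$ for which, with probability $1-o(1)$ over $g$, some other pattern is both closer to $\xi^\mu+\sigma g$ and has a larger inner product with it than $\xi^\mu$.*

*Remark.* The proof is in Appendix E. At zero temperature, one update of the softmax network returns the pattern of largest overlap, and its Euclidean variant returns the nearest pattern. Both of these one-step rules thus lose an exponential factor relative to $M^*$.

## 4 Discussion

**Summary.** For the task of recalling every Gaussian pattern from white noise, kernel memory networks are asymptotically optimal among all memory models, including the constant in front of the exponential. The capacity is exponential at every noise level.

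**Future work.** We give no quantitative bound on $\beta_N$. The first update has a very small amplitude, so the construction assumes exact arithmetic. It would be useful to know the capacity when the updates themselves are noisy. We also leave open whether Eq. 6 has spurious attractors, and what the analog of Eq. 3 is for correlated patterns.

## References

[1] M. Demircigil, J. Heusel, M. Löwe, S. Upgang, F. Vermet. On a model of associative memory with huge storage capacity. *J. Stat. Phys.* 168, 2017.

[2] H. Ramsauer et al. Hopfield networks is all you need. *ICLR*, 2021.

[3] G. Iatropoulos, J. Brea, W. Gerstner. Kernel memory networks: A unifying framework for memory modeling. *NeurIPS*, 2022.

[4] C. Lucibello, M. Mézard. Exponential capacity of dense associative memories. *Phys. Rev. Lett.* 132, 2024.

[5] J. Y.-C. Hu, D. Wu, H. Liu. Provably optimal memory capacity for modern Hopfield models. *NeurIPS*, 2024.

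[6] B. Hoover, Z. Shi, K. Balasubramanian, D. Krotov, P. Ram. Dense associative memory with Epanechnikov energy. *NeurIPS*, 2025.

[7] K. Balasubramanian, Z. Shi. Intrinsic associative memory on Riemannian manifolds: Curvature, capacity, and emergent modes. arXiv:2609.35948.

[8] T. Petrova, E. Polyachenko, R. State. Geometric entropy and retrieval phase transitions in continuous thermal dense associative memory. arXiv:2604.07401.

[9] Y. Zhao, Y. Tang. Phase kernel lifts capacity of dense associative memory. arXiv:2610.21493.

[10] T. Cai, J. Fan, T. Jiang. Distributions of angles in random packing on spheres. *JMLR* 14, 2013.

[11] C. E. Shannon. A mathematical theory of communication. *Bell Syst. Tech. J.* 27, 1948.

[12] Y. Polyanskiy, H. V. Poor, S. Verdú. Channel coding rate in the finite blocklength regime. *IEEE Trans. Inf. Theory* 56, 2010.

[13] V. Y. F. Tan, M. Tomamichel. The third-order term in the normal approximation for the AWGN channel. arXiv:1311.2337.

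[14] P. Moulin. The log-volume of optimal codes for memoryless channels, asymptotically within a few nats. arXiv:1311.0181.

[15] Narrowing the fourth-order gap for the Gaussian channel under a maximal-power constraint. arXiv:2612.29212.

[16] A. Wald. *Statistical Decision Functions*. Wiley, 1950.

[17] M. Haas, D. Holzmüller, U. von Luxburg, I. Steinwart. Mind the spikes: Benign overfitting of kernels and neural networks in fixed dimension. *NeurIPS*, 2023.

[18] I. J. Schoenberg. Metric spaces and positive definite functions. *Trans. AMS* 44, 1938.

[19] R. Arratia, L. Goldstein, L. Gordon. Two moments suffice for Poisson approximations. *Ann. Probab.* 17, 1989.

[20] V. V. Petrov. *Sums of Independent Random Variables*. Springer, 1975.

[21] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.

# Appendices

Positive constants $C,c_0,c_1$ may change from line to line. Unless stated otherwise, they do not depend on $N$, and $N$ is sufficiently large.

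## A Disjoint spherical basins

**Proof of Property 1.** Let $t=2\sigma^2$. Two given patterns are within distance $2\sigma\sqrt N$ with probability

$$P_2=\mathbb P(\chi^2_N\le tN)=(1+o(1))\frac{e^{-NI(t)}}{(1-t)\sqrt{\pi N}},$$

by the series for the incomplete gamma function and Stirling's formula.

Let $P_3$ be the probability that $\xi^1$ is this close to both $\xi^2$ and $\xi^3$. The sum of the two squared distances has the law of $Y+3Y'$, with $Y,Y'$ independent $\chi^2_N$ variables. Chernoff's bound gives

$$P_3\le e^{2stN}[(1+s)(1+3s)]^{-N/2},\qquad s>0.$$

Put $k=1/t-1$, so that $I(t)=\frac12\log(1+k)-kt/2$, and take $s=3k/8$. Then

$$(1+s)(1+3s)>1+\tfrac32k+\tfrac38k^2\ge(1+k)^{3/2},$$

and hence $P_3=o(P_2^{3/2})$.

Disjoint pairs of patterns are independent. By the Chen–Stein bound [19, Theorem 1], the number of close pairs is therefore within $O(M^3P_2^2+M^3P_3)$, in total variation, of a Poisson variable with mean $\binom M2P_2$. It follows that $\mathbb P(M_{\rm sep}\sqrt{P_2}>x)\to e^{-x^2/2}$ for each $x>0$.

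Splitting the sequence into independent blocks of length $\lceil P_2^{-1/2}\rceil$ gives a uniform exponential tail for $M_{\rm sep}\sqrt{P_2}$. Its mean thus tends to $\int_0^\infty e^{-x^2/2}dx=\sqrt{\pi/2}$. $\square$

## B Recall averaged over the competing patterns

### B.1 Change of measure

Let $\varphi_s$ be the density of $\mathcal N(0,sI_N)$, let $n_s$ be that of $\mathcal N(0,s)$, and write $n=n_1$. Put $\tau=q+\sigma^2=q/\rho=\sigma^2/q$.

Let $\mathbb Q$ be the law under which $x\sim\varphi_q$ and $y=x+\sigma g$. Then $y\sim\varphi_\tau$, and $x$ given $y$ is $\mathcal N(\rho y,q^2I_N)$. Using $1/q-1=1/\tau$, define

$$L(x,y)=\log\frac{\varphi_q(x)\varphi_{\sigma^2}(y-x)}{\varphi_1(x)\varphi_\tau(y)}=-N\log q-\frac{|y-x|^2}{2\sigma^2}+\frac{|y|^2-|x|^2}{2\tau}.\tag{7}$$

Thus $e^{L(x,y)}\varphi_1(x)$ is the $\mathbb Q$-density of $x$ given $y$. Moreover,

$$L(x,x+\sigma g)=N\alpha-\tfrac\rho2(|g|^2-N)+\sqrt\rho\;x\cdot g.\tag{8}$$

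We use the notation

$$a=a(x),\qquad b=b(y)=\frac{|y|^2-\tau N}{\tau\sqrt{2N}},\qquad \Lambda=\frac{L-N\alpha}{\nu},\qquad T=N\alpha+\lambda\nu .$$

**Lemma 1 (Conditional densities).** *The following hold under $\mathbb Q$.*

*(i) Given any $x$, or given any $y$, the density of $\Lambda$ is at most $C$.*

*(ii) Fix $A,B>0$. If $|y|^2\le BN$, the density of $\Lambda$ given $y$ is at most $Ce^{-A|l-cb|}$ at each $l$. If $|x|^2\le BN$, then $\mathbb E[e^{A|b-\rho a|};\Lambda\in dl\mid x]\le C\,dl$. Here $C$ depends on $A$ and $B$.*

*(iii) Let $\psi(a,l,b)=n(a)\,n(l)\,n_{\theta^2}(b-\rho a-cl)$. If $a(x_N)\to a$, the density of $(\Lambda,b)$ given $x_N$ tends locally uniformly to $\psi/n(a)$, and is at most $Ce^{-|b|}$. If $b(y_N)\to b$, the density of $(a,\Lambda)$ given $y_N$ tends locally uniformly to $\psi/n(b)$, and is at most $Ce^{-|a|}$.*

*Proof.* For a standard Gaussian vector $g$, let $U=(|g|^2-N)/\sqrt{2N}$, and let $W$ be its component along a fixed unit vector. The density of $(U,W)$ is

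$$n(W)\,f_N\big(U-W^2/\sqrt{2N}\big),$$

where $f_N$ is the density of $(\chi^2_{N-1}-N)/\sqrt{2N}$. By Stirling's formula, $f_N\to n$ locally uniformly. Since $f_N$ is log-concave, this implies $f_N(t)\le C_Ae^{-A|t|}$ for every fixed $A$ and large $N$. The density of $(U,W)$ therefore converges locally uniformly to $n(U)n(W)$, and for every fixed $A$ it is eventually at most $C_Ae^{-A(|U|+|W|)}$.

Given $x$, write $y=x+\sigma g$ and take $W$ along $x$. With $k_x=\sqrt{2\rho|x|^2/N}$,

$$b-\rho a=qU+k_xW,\qquad \Lambda=\frac{-\rho U+k_xW}{\sqrt{1-q^2}}.$$

Given $y$, write $x=\rho y+qg$ and take $W$ along $y$. Now $L=-N\log q+(|x|^2-|g|^2)/2$. With $k_y=\sqrt{2\rho^2|y|^2/N}$ and $c=q\rho/\sqrt{1-q^2}$,

$$a-\rho b=qU+k_yW,\qquad \Lambda-cb=\frac{-(1-q^2)U+qk_yW}{\sqrt{1-q^2}}.$$

In both cases, the coefficient of $U$ in $\Lambda$ is a nonzero constant. Solving for $U$ and integrating over $W$ gives (i). It also gives (ii), since the norm bounds make all coefficients bounded.

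In (iii), $k_x$ and $k_y$ tend to $\sqrt{2\rho q}$. Given $x$, the limiting pair $(\Lambda,b)$ has mean $(0,\rho a)$, variances $1$ and $1-\rho^2$, and covariance $c$. Given $y$, the limiting pair $(a,\Lambda)$ has mean $(\rho b,cb)$, variances $1-\rho^2$ and $1-c^2$, and covariance $-\rho c$. These are the two conditional laws of $\psi$. Both covariance matrices have determinant $\theta^2>0$, so the affine maps converge to invertible ones, and (iii) follows. $\square$

We also need the distribution function of $L$ given $x$. After rotating $x$ onto the diagonal, Eq. 8 expresses $L-N\alpha$ as a sum of $N$ i.i.d. centered terms. The sum has variance and third cumulant

$$\nu_x^2=\tfrac12N\rho^2+\rho|x|^2=\nu^2+2c\nu a,\qquad \kappa_x=-N\rho^3-3\rho^2|x|^2 .$$

In particular, $\nu_x\ge c_0\nu$ and $|\nu_x-\nu|\le2c|a|$. The standardized fourth moments of the summands are bounded uniformly in $x$. The Berry–Esseen theorem gives, for all $x$ and $t$,

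$$\big|\mathbb P(L\le N\alpha+t\nu_x\mid x)-\Phi(t)\big|\le C/\nu.\tag{9}$$

The characteristic function of each summand has modulus at most $(1+\rho^2t^2)^{-1/4}$, so Cramér's condition holds uniformly for bounded $|x|^2/N$. For such $x$, the Edgeworth expansion [20, Ch. VI] states that

$$\mathbb P(L\le N\alpha+t\nu_x\mid x)=\Phi(t)+\frac{\kappa_x}{6\nu_x^3}(1-t^2)n(t)+o(1/\nu)$$

uniformly. If $a(x_N)\to a$, then $\nu_{x_N}-\nu\to ca$ and $\kappa_{x_N}/(6\nu^2)\to-\kappa$. Hence

$$\nu\big[\mathbb P(L>T\mid x_N)-p\big]\to n(\lambda)\big[c\lambda a+\kappa(1-\lambda^2)\big].\tag{10}$$

### B.2 Patterns of critical norm

Let $h$ be as in Eq. 5, now allowing $\eta=0$, and consider the score

$$\ell(x,y)=L(x,y)+h(a(x)).$$

Assume that $M=(1+o(1))\,\nu e^{T+m}$ for a fixed $m\in\mathbb R$. The value $m_*=\Gamma+\frac12\log2\pi$ corresponds to $M^*$. For an independent $z\sim\varphi_1$ and $y=x+\sigma g$, define

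$$P(x,y)=\mathbb P_z\big(\ell(z,y)\ge\ell(x,y)\big),\qquad S_R(x)=\mathbb E_g\big[(1-P(x,y))^{M-1}\mathbf 1\{L(x,y)>T-R\}\big].$$

Then $S=S_\infty$ is the probability that $x$ outscores $M-1$ independent patterns. Finally, put

$$G_h(b)=\int e^{h(a')}\frac{\psi(a',\lambda,b)}{n(b)}\,da',$$

$$F_h(a)=c\lambda a+\kappa(1-\lambda^2)-\gamma+h(a)-\mathbb E_a\log G_h(b),$$

where $\mathbb E_a$ averages over $b\sim\mathcal N(\rho a+c\lambda,\theta^2)$. Gaussian integration shows that $|\log G_h(b)|\le C(1+b^2)$, so $F_h$ is finite.

**Lemma 2 (Recall probability to order $1/\nu$).** *If $a(x_N)\to a$ and $0<R<\infty$, then*

$$\nu\,[S_R(x_N)-p]\to n(\lambda)\,[F_h(a)-m-\epsilon_R(a)],$$

*where $\epsilon_R(a)\ge0$ and $\epsilon_R(a)\to0$ as $R\to\infty$.*

*Proof.* Put $r=L(x,y)-T$, and let $f_y$ be the $\mathbb Q$-density of $(a,\Lambda)$ given $y$. The change of measure in Eq. 7 gives

$$MP(x,y)=(1+o(1))\,e^m\iint e^{-r'}\,\mathbf 1\{r'\ge r+h(a(x))-h(a')\}\,f_y\Big(a',\lambda+\frac{r'}\nu\Big)\,dr'\,da'.\tag{11}$$

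For $x=x_N$, this depends on $y$ only through $(b,r)$. Since $h$ is bounded above, Lemma 1(iii) and dominated convergence show that, for fixed $(b,r)$,

$$MP\to e^{k(b)-r},\qquad k(b)=m-h(a)+\log G_h(b).$$

Lemma 1(i) also gives $MP\le Ce^{-r}$ for all $(b,r)$.

Let $\tilde f_N$ be the density of $(\Lambda,b)$ given $x_N$. Then

$$\nu\big[S_R(x_N)-\mathbb P(L>T\mid x_N)\big]=\int\!\!\int_{-R}^\infty\big[(1-P)^{M-1}-\mathbf 1\{r>0\}\big]\,\tilde f_N\Big(\lambda+\frac r\nu,b\Big)\,dr\,db .$$

The integrand is bounded in absolute value by $Ce^{-|b|}\min(1,e^{-r})$. The limit is therefore

$$n(\lambda)\,\mathbb E_a\int_{-R}^\infty\big[\exp(-e^{k(b)-r})-\mathbf 1\{r>0\}\big]\,dr.$$

Over the whole real line, the inner integral equals $-k(b)-\gamma$, by the formula for the mean of a Gumbel variable. Let $\epsilon_R(a)$ be the expectation of the omitted part, which is nonnegative and decreases to zero. Adding Eq. 10 finishes the proof. $\square$

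### B.3 The choice of weights

**Lemma 3 (Equalization).** *We have $F_{h_*}(a)=m_*$ for every $a$. For $\eta>0$, we have $\inf_aF_h(a)\ge m_*-C\eta$, with $C$ independent of $\eta$.*

*Proof.* Since $e^{h_*(a)}n(a)=n_v(a-a_0)$,

$$G_{h_*}(b)=n(\lambda)\,\frac{n_u(b-\rho a_0-c\lambda)}{n(b)}.$$

Using $1/v-\rho^2/u=\theta^2/(uv)=1-\rho^2$, we obtain

$$\begin{aligned}F_{h_*}(a)={}&\kappa(1-\lambda^2)-\gamma-\log n(\lambda)+\frac12\log\frac uv+\frac{\theta^2(1-u)}{2u}\\&+c\lambda a+\frac{a^2-(\rho a+c\lambda)^2-(1-\rho^2)(a-a_0)^2}{2}.\end{aligned}$$

As $1-\rho^2=q(2-q)$, the second line equals $-c^2\lambda^2/(2-q)$. This proves the first claim.

For the second, write $G_h=G_{h_*}+\eta G_0$, where $G_0$ corresponds to the zero function. Let $Q(a)=\mathbb E_a[G_0/G_{h_*}]$. By Jensen's inequality,

$$F_h(a)-m_*\ge\log\big(1+\eta e^{-h_*(a)}\big)-\log\big(1+\eta Q(a)\big).\tag{12}$$

The function $\log(G_0/G_{h_*})$ is quadratic in $b$, with leading coefficient $k/2$, where

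$$k=\frac1u-\frac1{\rho^2+\theta^2}\in(0,\theta^{-2}).$$

Hence $\log Q$ is quadratic in $a$, with leading coefficient $\rho^2f(k)/2$, where $f(k)=k/(1-k\theta^2)$. Since $f$ is strictly convex on $[0,\theta^{-2})$ and $f(0)=0$,

$$\rho^2f(k)<\rho^2f\Big(\frac1u\Big)-\rho^2f\Big(\frac1{\rho^2+\theta^2}\Big)=\frac1v-1 .$$

The leading coefficient of $-h_*$ is $(1/v-1)/2$. Thus $Q\le e^{-h_*}$ outside a compact interval, and there the right side of Eq. 12 is nonnegative. On that interval, it is at least $-\eta\max Q$. $\square$

### B.4 Patterns of all norms

**Lemma 4 (A uniform margin).** *Let $\eta>0$, $m<\inf F_h$ and $B>0$. There is $c_0>0$ such that $S(x)\ge p+c_0/\nu$ whenever $|x|^2\le BN$.*

*Proof.* Suppose first that $|a(x)|\le a_1$, for any fixed $a_1$. The claim then follows from Lemma 2 and $S\ge S_R$, by passing to subsequences along which $a(x)$ converges and letting $R\to\infty$.

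It remains to treat large $|a|$. Choose $B'$ so that $\mathbb P(|y|^2>B'N\mid x)\le e^{-N}$. Set $J=1+2c|\lambda|$ and $A=2J/\rho$. In Eq. 11, use the boundedness of $h$ and Lemma 1(ii) with rate $A/c$. For $|y|^2\le B'N$, this gives

$$MP\le Ce^{-A|b|}\int_{r-C}^\infty e^{-r'+|r'|/2}\,dr'\le Ce^{-A|b|}\big(e^{-r/2}+e^{-3r/2}\big).$$

We have $e^{-A|b|}\le e^{-2J|a|}e^{A|b-\rho a|}$, so the second part of Lemma 1(ii) yields

$$\mathbb E\big[MP;\ r>-J|a|,\ |y|^2\le B'N\ \big|\ x\big]\le\frac C\nu e^{-2J|a|}\int_{-J|a|}^\infty\big(e^{-r/2}+e^{-3r/2}\big)\,dr\le\frac C\nu .$$

Together with Eq. 9 and $|\nu_x-\nu|\le2c|a|$, we get

$$1-S(x)\le\Phi\Big(\frac{\lambda\nu-J|a|}{\nu_x}\Big)+\frac C\nu\le\Phi\Big(\lambda-\frac{|a|}{\nu_x}\Big)+\frac C\nu\le1-p-\frac{c_1|a|-C}{\nu}.$$

The last step uses that $|a|/\nu_x$ and $\nu_x/\nu$ are bounded for $|x|^2\le BN$. It suffices to take $a_1=(C+1)/c_1$. $\square$

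## C The upper bound for all memory models

**Proof of Property 2.2.** A model that stores a set of patterns also stores each subset. We may therefore take $M=\lceil(1+\varepsilon)M^*\rceil$, so that $m=m_*+\log(1+\varepsilon)$. Let $h=h_*$, and define

$$w(x)=e^{h(a(x))}\frac{\varphi_q(x)}{\varphi_1(x)},\qquad Y=\int\max_{\mu\le M}\big[w(\xi^\mu)\varphi_{\sigma^2}(y-\xi^\mu)\big]\,dy-p\sum_{\mu\le M}w(\xi^\mu).$$

The patterns are almost surely distinct, so for each query the probabilities of returning them sum to at most one. If a model recalls $\xi^\mu$ with probability $p_\mu$, then $\sum_\mu w(\xi^\mu)p_\mu$ is at most the integral above. Storage by any model therefore implies $Y\ge0$. We show that this event has vanishing probability.

*The mean.* Since $w(x)\varphi_{\sigma^2}(y-x)=e^{\ell(x,y)}\varphi_\tau(y)$, the maximum selects the pattern of highest score. Ties have probability zero, because $\ell(\cdot,y)$ is a nonconstant polynomial. Consequently,

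$$\mathbb EY=M\,\mathbb E_{x\sim\varphi_q}\big[e^{h(a)}(S(x)-p)\big].$$

By symmetry, $\int\varphi_1(x)(1-P(x,y))^{M-1}dx\le1/M$ for every $y$. Eq. 7 then gives

$$\mathbb E_{x\sim\varphi_q}\big[e^h(S-S_R)\big]=\iint\varphi_1(x)\varphi_\tau(y)\,e^{L+h}\,\mathbf 1\{L\le T-R\}\,(1-P)^{M-1}dx\,dy\le\frac{Ce^{-R}}\nu .$$

Next, $S_R(x)$ depends only on $a(x)$, and Eq. 9 gives, for all $x$,

$$\nu(S_R(x)-p)\le\nu\big[\mathbb P(L>T-R\mid x)-p\big]\le C(1+R+|a|).$$

Under $\varphi_q$, the variable $a$ has the law of $U$ in Lemma 1. Its density converges to $n$ and is at most $Ce^{-|a|}$. We can thus apply the reverse Fatou lemma. With Lemmas 2 and 3 and $\int e^{h_*}n=1$, it yields

$$\limsup_{N\to\infty}\ \frac\nu M\,\mathbb EY\le n(\lambda)(m_*-m)+Ce^{-R}.$$

Taking $R$ large shows that $\mathbb EY\le-c_0M/\nu$.

*The variance.* Deleting pattern $\mu$ changes $Y$ by at most $w(\xi^\mu)$. The Efron–Stein inequality [21, Theorem 3.1] gives

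$$\operatorname{Var}Y\le M\,\mathbb E\,w(\xi^1)^2\le CM\int\frac{\varphi_q^2}{\varphi_1}=CM(1-\rho^2)^{-N/2}.$$

By Chebyshev's inequality, $\mathbb P(Y\ge0)\le C\nu^2(1-\rho^2)^{-N/2}/M$. This tends to zero, since

$$\alpha+\frac12\log(1-\rho^2)=\frac12\log\frac{1+\rho}{1-\rho}-\frac\rho2>0.\qquad\square$$

## D The optimal kernel memory network

Take $M=\lfloor(1-\varepsilon)M^*\rfloor$, so that $m=m_*+\log(1-\varepsilon)$. By Lemma 3, we can fix $\eta>0$ with $m<\inf F_h$. Define the open sets

$$\Omega_\mu=\big\{y\ne0:\ D(\xi^\mu,y)<D(\xi^j,y)\ \text{ and }\ \hat y\ne\hat\xi^j\ \text{ for all }j\ne\mu\big\}.$$

We first show that each $\Omega_\mu$ captures the noise around its pattern, and then that the network realizes these sets as basins.

### D.1 From the average to every pattern

**Lemma 5 (Simultaneous recall).** *There is $r_0=r_0(\sigma)>0$ such that, with probability tending to one, the following holds for all $\mu$. The set $\Omega_\mu$ contains the closed ball of radius $r_0\sqrt N$ around $\xi^\mu$, and $\mathbb P_g(\xi^\mu+\sigma'g\in\Omega_\mu)>p$ for every $\sigma'\in[0,\sigma]$.*

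*Proof.* **Step 1: separation.** The squared distance from one pattern to the line spanned by another is $\chi^2_{N-1}$. Since $M\le e^{(\alpha+1)N}$, Chernoff and union bounds give constants $0<d<1<B$, depending only on $\sigma$, such that with probability tending to one

$$|\xi^\mu|^2\le BN,\qquad \operatorname{dist}(\xi^\mu,\mathbb R\xi^j)^2\ge dN\qquad\text{for all }\mu\ne j.\tag{13}$$

**Step 2: comparison of two patterns.** For vectors $x,z,e$, put $y=x+e$ and

$$\Delta=|y-z|^2-|e|^2=|x-z|^2+2e\cdot(x-z).$$

We have $0\le\chi(t)\le t_+$ and $\chi(t)\ge q\chi(t)\ge q(t-N^{2/3}-2)$. The two $\chi$-terms of $D(x,y)$ thus sum to at most $4|x\cdot e|$. For $D(z,y)$, apply the lower bound on $\chi$ to

$$2z\cdot(y-z)=2x\cdot e+|x|^2-|z|^2-\Delta .$$

Since $\omega(z)-\omega(x)\ge q(|z|^2-|x|^2)-C$, the norms cancel, and

$$D(z,y)-D(x,y)\ge\rho\Delta-6|x\cdot e|-2N^{2/3}.\tag{14}$$

Let $r_0=\rho d/(20\sqrt B)$. Under Eq. 13, the right side is positive whenever $x,z$ are distinct patterns and $|e|\le r_0\sqrt N$. As $r_0<\sqrt d$, this ball also avoids the lines through the other patterns. This proves the first claim, and the second for $\sigma'\le r_0/2$.

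**Step 3: each competitor captures little noise.** Fix $\sigma'\in[r_0/2,\sigma]$ and condition on $\xi^\mu=x$, with $|x|^2\le BN$. Write $y=x+\sigma'g$. Call $g$ *regular* if $2\sigma'|x\cdot g|\le N^{2/3}$. This fails with probability at most $2e^{-c_1N^{1/3}}$.

If $|z-x|^2\ge dN$, let $\mathcal A(z)$ be the set of regular $g$ with $D(z,y)\le D(x,y)$. Otherwise let $\mathcal A(z)$ be empty. By Eq. 14, $g\in\mathcal A(z)$ implies $\rho\Delta\le5N^{2/3}$, and hence $\sigma'g\cdot(z-x)\ge|z-x|^2/4$. Therefore

$$\mathbb P_g(\mathcal A(z))\le\delta_N:=e^{-dN/(32\sigma^2)}\qquad\text{for every }z.$$

**Step 4: the mean loss.** Let $V=\mathbb P_g\big(\bigcup_{j\ne\mu}\mathcal A(\xi^j)\big)$. Without the $\chi$-terms, $D(z,y)-D(x,y)$ equals $2\sigma^2[\ell(x,y)-\ell(z,y)]$. For regular $g$, the $\chi$-terms of $D(x,y)$ vanish. Thus $g\in\mathcal A(z)$ implies $\ell(z,y)\ge\ell(x,y)$.

The difference $\ell(z,y)-\ell(x,y)$ is affine in $y$. If it is nonnegative at $x+\sigma'g$, it is nonnegative at $x+\sigma g$ or at $x$. Since $\mathbb E_ze^{L(z,x)}=1$ and $L(x,x)=-N\log q$, Markov's inequality bounds the probability of the latter by $Cq^N$. Also, $Mq^N=e^{-\rho N/2+o(N)}$. Lemma 4 now gives

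$$\mathbb EV\le1-S(x)+CMq^N\le1-p-\frac{c_0}{2\nu}.$$

**Step 5: concentration.** Let $V_j$ be $V$ with pattern $j$ omitted. Then $V-V_j$ is the measure of the set covered only by $\mathcal A(\xi^j)$, so

$$0\le V-V_j\le\delta_N,\qquad\sum_j(V-V_j)\le V.$$

These inequalities say that $Z=V/\delta_N$ is a self-bounding function of independent variables. Such a function satisfies $\mathbb P(Z\ge\mathbb EZ+t)\le\exp[-t^2/(2\mathbb EZ+2t/3)]$ [21, Theorem 6.12]. Hence

$$\mathbb P\big(V\ge\mathbb EV+1/N\big)\le\exp\big[-1/(3N^2\delta_N)\big].$$

This bound is doubly exponentially small. We can take a union over all $\mu$ and over a grid of spacing $N^{-2}$ in $[r_0/2,\sigma]$. Moving $\sigma'$ to the nearest grid point changes the law of the query by $O(N^{-3/2})$ in total variation.

Under Eq. 13, the query lies in $\Omega_\mu$ unless $g$ is irregular, belongs to some $\mathcal A(\xi^j)$, or belongs to a null set. It therefore lies in $\Omega_\mu$ with probability at least $p+c_0/(2\nu)-O(1/N)>p$. $\square$

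### D.2 Positive definiteness

In this subsection and the next, $N$ is fixed and $\beta\to\infty$. Constants may depend on everything except $\beta$.

**Lemma 6.** *The kernel $K_\beta$ is strictly positive definite on $\mathbb R^N$ for all large $\beta$.*

*Proof.* The second term of Eq. 6 is a Gaussian kernel composed with $x\mapsto\hat x$, so it is positive semidefinite. We show that the third term dominates the first.

Let $\pi_N(\zeta)=(1+|\zeta|^2)^{-(N+1)/2}$, which is integrable on $\mathbb R^N$. For distinct points $x_j$ and real $t_j$, not all zero, put

$$H(\zeta)=\sum_jt_je^{i\zeta\cdot x_j},\qquad \mathcal I=\int|H|^2\pi_N>0.$$

The Fourier transform of $e^{-\beta^2|x|}$ is a positive constant times $\beta^2(\beta^4+|\zeta|^2)^{-(N+1)/2}$, and the latter is at least $\beta^{-2N}\pi_N(\zeta)$ for $\beta\ge1$. The quadratic form of the third term is thus at least $c_0\beta^{-2N-4}\mathcal I$.

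The function $D$ is smooth and symmetric, has polynomially bounded derivatives, and satisfies $D\ge1+q|x|^2+q|y|^2$. All derivatives of $e^{-\beta D}$ of order at most $2N+2$ therefore have $L^1(\mathbb R^{2N})$ norm at most $C\beta^{2N+2}e^{-\beta}$. Its Fourier transform is consequently bounded by $C\beta^{2N+2}e^{-\beta}\pi_N(\zeta)\pi_N(\zeta')$. Fourier inversion and the Cauchy–Schwarz inequality give

$$\Big|\sum_{j,k}t_jt_ke^{-\beta D(x_j,x_k)}\Big|\le C\beta^{2N+2}e^{-\beta}\Big(\int|H|\pi_N\Big)^2\le C\beta^{2N+2}e^{-\beta}\mathcal I .$$

The constants do not depend on the points or the coefficients, so the claim follows. $\square$

### D.3 Convergence of the dynamics

**Lemma 7.** *Fix nonzero patterns with distinct directions, and a compact set $\mathcal C\subset\Omega_\mu$. For all large $\beta$, the pattern $\xi^\mu$ is an attracting fixed point of Eq. 1 with kernel $K_\beta$, and its basin contains $\mathcal C$.*

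*Proof.* Since $D\ge1$, the kernel matrix is $(1+\beta^{-4})I_M+O(e^{-\beta})$. The update map is therefore

$$f(y)=\sum_j\mathbf c_jK_\beta(\xi^j,y),\qquad \mathbf c_j=\frac{\xi^j}{1+\beta^{-4}}+O(e^{-\beta}),$$

and $f(\xi^\mu)=\xi^\mu$ exactly.

*First update.* Let $y\in\mathcal C$ and $j\ne\mu$. By compactness, $D(\xi^j,y)-D(\xi^\mu,y)$ is bounded below by a positive constant, and the last two terms of $K_\beta(\xi^j,y)$ are $O(e^{-c_1\beta^2})$. As $K_\beta(\xi^\mu,y)\ge e^{-\beta D(\xi^\mu,y)}$, we get $K_\beta(\xi^j,y)\le e^{-c_0\beta}K_\beta(\xi^\mu,y)$. Hence $y'=f(y)$ is nonzero, and its direction is $\hat\xi^\mu+O(e^{-c_0\beta})$, uniformly on $\mathcal C$.

*Second update.* Whatever its length, such a vector $y'$ stays a fixed distance from every other pattern, and its direction stays a fixed distance from theirs. Thus $K_\beta(\xi^j,y')=O(e^{-\beta})$ for $j\ne\mu$, whereas $K_\beta(\xi^\mu,y')=1+O(\beta^{-4})$. It follows that $f(y')=\xi^\mu+O(\beta^{-4})$.

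*Later updates.* On the ball of radius $\beta^{-3}$ around $\xi^\mu$, the three terms of $K_\beta(\xi^\mu,\cdot)$ have Lipschitz constants $O(\beta e^{-\beta})$, $O(\beta^{-1})$ and $O(\beta^{-2})$. Those of $K_\beta(\xi^j,\cdot)$, for $j\ne\mu$, are exponentially small. So $f$ is a contraction of this ball with fixed point $\xi^\mu$, and the ball contains $f(y')$. $\square$

### D.4 Storage capacity

**Proof of Property 2.1.** Fix a large $N$ and patterns that satisfy the conclusions of Lemma 5. Exhaust $\Omega_\mu$ by increasing open sets $O_k$ whose closures are compact subsets of $\Omega_\mu$.

By Fatou's lemma, $\sigma'\mapsto\mathbb P_g(\xi^\mu+\sigma'g\in O_k)$ is lower semicontinuous. The sets of $\sigma'$ on which it exceeds $p$ are therefore open. They increase with $k$ and cover $[0,\sigma]$. By compactness, a single $O_k$ has probability above $p$ for every $\sigma'\in[0,\sigma]$. After increasing $k$, it also contains the ball of radius $r_0\sqrt N$ around $\xi^\mu$.

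Lemma 7 places this set in the basin of $\xi^\mu$ for all large $\beta$. Removing other patterns only enlarges $\Omega_\mu$, so the same holds for every shorter initial segment of the patterns that contains $\xi^\mu$. There are finitely many patterns and segments. Both conclusions of Property 2.1 thus hold for all $\beta$ above a finite threshold, which may depend on the patterns.

By Fatou's lemma, there is then a deterministic $\beta_N$ at which the conclusions hold with probability at least that of the event in Lemma 5, minus $1/N$. We choose $\beta_N$ large enough that Lemma 6 also applies. $\square$

## E Recall by distance or overlap

**Proof of Property 3.** Suppose that $|x|^2/N\to q$ and $y=x+\sigma g$. In probability,

$$|y|^2/N\to\tau,\qquad|y-x|^2/N\to\sigma^2,\qquad x\cdot y/N\to q.$$

Given such a $y$, draw $z\sim\mathcal N(ky,sI_N)$. Then $|y-z|^2/N\to(1-k)^2\tau+s$ and $z\cdot y/N\to k\tau$. The log-likelihood ratio of this law to $\varphi_1$, divided by $N$, converges in probability to

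$$E(k,s)=\tfrac12(k^2\tau+s-1-\log s).$$

At $(k,s)=(\rho,q^2)$, these three limits are $\sigma^2$, $q$ and $\alpha$. Their derivatives in the direction $(1,\sigma^2)$ are $-\sigma^2$, $\tau$ and $-\rho/2$.

After a small step in this direction, we have $E<\alpha$, and with probability tending to one $z$ beats $x$ in both distance and overlap. Changing measure back to $\varphi_1$, an independent pattern does so with probability at least $e^{-N(E+o(1))}$.

By Eq. 4, $I(q)<\alpha$. Choose $\alpha'$ with $\max\{E,I(q)\}<\alpha'<\alpha$. A pattern satisfies $\big||x|^2-qN\big|\le\sqrt N$ with probability $e^{-N(I(q)+o(1))}$, so the first half of the patterns contains such an $x$ with probability tending to one. The second half then contains a pattern that beats $x$, with probability tending to one jointly over the patterns and $g$. Markov's inequality turns this into the stated claim for fixed patterns. $\square$
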